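# Exponential power laws and Gaussian scale mixtures as wavelet coefficients of white noise

Claude

*Autonomous unpublished manuscript*

Wavelet denoising rules for non-Gaussian noise are often derived by assigning an exponential power distribution to the coefficients of the noise. We ask whether a noise with independent and identically distributed samples can have such coefficients, and we settle the question for every linear filter when the exponent $\beta$ exceeds 1. Apart from the Gaussian case and filters with a single term, this happens if and only if $\beta<2$ and the filter is the difference of two samples, as at the finest level of the Haar transform. The noise must then be asymmetric. Existence follows from a more general result: every scale mixture of centred Gaussian distributions on the line is the law of the difference of two independent and identically distributed variables. The proof uses the recent solution of the Stanley–Stembridge conjecture on graph colourings. It also shows that powered exponential covariances with exponent less than 2 have a nonnegative canonical moving average kernel.

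*Key Words and Phrases:* wavelets, non-Gaussian noises, exponential power distributions, Gaussian scale mixtures, spectral factorization, chromatic symmetric functions.

## 1 Introduction

Since MALLAT (1989), histograms of wavelet coefficients have commonly been summarized by the exponential power distribution $\mathcal{EPD}(\alpha,\beta)$, whose density is proportional to $\exp\{-(|x|/\alpha)^\beta\}$. ANTONIADIS, LEPORINI and PESQUET (2002) adopted this family for the coefficients of the noise as well as for those of the signal, and obtained thresholding rules as Maximum *A Posteriori* estimates. In their image example, the exponents fitted to an impulsive noise are close to 1.5 at the finest resolution level and to 1.9 two levels further. Such a model is specified in the wavelet domain, whereas the noise acts on the samples. A wavelet coefficient of the noise has the form

$$W=\sum_i h_i\,\xi(i), \tag{1}$$

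where the filter $(h_i)$ depends on the wavelet and on the resolution level $j$, with $j=1$ denoting the finest level. We call the nonzero $h_i$ the *taps* of the filter, and we say that the noise is *white* when the $\xi(i)$ are independent and identically distributed (i.i.d.). It is then natural to ask whether a white noise can produce the distribution that the model prescribes for $W$.

Earlier work mostly goes from the noise to its coefficients. LEPORINI and PESQUET (1999) studied their asymptotic normality at coarse levels, and AVERKAMP and HOUDRÉ (2003, 2005) evaluated the risk of thresholding for a given white noise. In the converse direction, the known tool is infinite divisibility. A symmetric infinitely divisible law is a sum of any number of symmetric i.i.d. terms, so it can be prescribed at any one level of the Haar transform. However, $\mathcal{EPD}(\alpha,\beta)$ is infinitely divisible only for $\beta\le1$ and $\beta=2$ (DYTSO *et al.*, 2018; see also AMINI and UNSER, 2014). DYTSO *et al.* (2018) also studied decompositions of an exponential power variable into a multiple of another one and an independent remainder, which covers first order autoregressions. These results do not decide whether (1) can be solved for a given finite filter. Indeed, a law that is not infinitely divisible may still be a sum or a difference of a few i.i.d. terms.

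In this paper, we prove that every scale mixture of centred Gaussians is the law of $\xi(1)-\xi(2)$ for some white noise (Proposition 1). This includes $\mathcal{EPD}(\alpha,\beta)$ for $1<\beta<2$. For the Laplace law the statement is the classical Wiener–Hopf factorization of Brownian motion at an exponential time. Our result provides such a factorization at an arbitrary independent time. Spectral factorization supplies a candidate for the distribution of the noise, and the difficulty is to show that this candidate is a positive measure. We deduce its positivity from the theorem of HIKITA (2024) on chromatic symmetric functions. We then prove that, for $\beta>1$ and $\beta\ne2$, no other filter with at least two taps, finite or infinite, can yield an exponential power law, and that the difference filter fails for $\beta>2$ (Proposition 2). To our knowledge, both results are new.

No symmetry or moment condition is imposed on the noise. Complex powers are principal values, and $c$ denotes a positive constant which may change from line to line.

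## 2 Connections between the noise and the distribution of its coefficients

Let $e_k(y)$ be the $k$th elementary symmetric polynomial in $y=(y_1,\dots,y_N)$. The chromatic symmetric function of a finite graph $\Gamma$ (STANLEY, 1995) is

$$X_\Gamma(y)=\sum_\kappa\ \prod_{u\in\Gamma}y_{\kappa(u)},$$

where $\kappa$ runs over the colourings of the vertices by $\{1,\dots,N\}$ that give distinct colours to adjacent vertices. A *unit interval graph* is the intersection graph of a finite family of intervals of length 1. We use the following theorem, which settles a conjecture of STANLEY and STEMBRIDGE (1993). It is due to HIKITA (2024, Theorem 3), and a second proof was given by GRIFFIN *et al.* (2025).

**(H)** *If $\Gamma$ is a unit interval graph, then $X_\Gamma$ is a polynomial in $e_1,\dots,e_N$ with nonnegative coefficients.*

Our construction rests on the following consequence.

**LEMMA 1.** *Let $y_1,\dots,y_N$ be complex numbers such that $e_k(y)\ge0$ for all $k$. Then no $y_l$ is a negative real, and the numbers $z_l=\sqrt{1+y_l}-1$ satisfy $e_k(z)\ge0$ for all $k$.*

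PROOF. The first assertion holds because $\prod_l(w+y_l)>0$ for $w>0$. For indeterminates $v=(v_0,\dots,v_d)$, set

$$I(u;v)=\sum_S u^{|S|}\prod_{r\in S}v_r,$$

where $S$ runs over the subsets of $\{0,\dots,d\}$ with no two consecutive elements. Given nonnegative integers $a=(a_0,\dots,a_d)$, let $\Gamma_a$ be the intersection graph of the family consisting of $a_r$ copies of $[r,r+1]$ for each $r$. As in STANLEY (1998), we have

$$\prod_{l=1}^N I(y_l;v)=\sum_a \frac{v_0^{a_0}\cdots v_d^{a_d}}{a_0!\cdots a_d!}\,X_{\Gamma_a}(y). \tag{2}$$

To see this, associate with a proper colouring of $\Gamma_a$ the sets $S_l$ of those $r$ for which a copy of $[r,r+1]$ has colour $l$. No $S_l$ contains two consecutive elements, and each $r$ lies in exactly $a_r$ of these sets. Every such family $(S_1,\dots,S_N)$ arises from $a_0!\cdots a_d!$ colourings. This proves (2). By (H) and the hypothesis on $y$, (2) is a polynomial in $v$ with nonnegative coefficients.

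Now take $v_0=x/2$ and $v_1=\dots=v_d=1/4$. Then $I(u;v)=I_d(u)+\frac12xu\,I_{d-1}(u)$, where $I_0=1$, $I_1=1+u/4$ and $I_d=I_{d-1}+(u/4)I_{d-2}$. Solving the recurrence gives

$$I_d(u)=\frac{r_+^{d+2}-r_-^{d+2}}{r_+-r_-},\qquad r_\pm=\frac{1\pm\sqrt{1+u}}2 .$$

For $u=y_l$ we have $\operatorname{Re}\sqrt{1+u}>0$, hence $|r_-|<|r_+|$. Thus $I_d(y_l)\neq0$ for large $d$, and

$$\frac{y_lI_{d-1}(y_l)}{2I_d(y_l)}\longrightarrow\frac{y_l}{1+\sqrt{1+y_l}}=z_l .$$

The constant term $\prod_l I_d(y_l)$ of our polynomial in $x$ is nonnegative and nonzero, hence positive. Dividing by it and letting $d\to\infty$ shows that $\prod_l(1+xz_l)$ has nonnegative coefficients. □

### 2.1 Gaussian scale mixtures for the noise wavelet coefficients

A scale mixture of centred Gaussians, possibly with an atom at 0, has a characteristic function of the form

$$F(t)=\mathrm E\,e^{-Tt^2}, \tag{3}$$

where $T$ is a nonnegative random variable.

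**PROPOSITION 1.** *For every $F$ of the form (3), there exist i.i.d. variables $\xi(1),\xi(2)$ such that $\xi(1)-\xi(2)$ has characteristic function $F$. If moreover*

$$\int_{\mathbb R}\frac{|\log F(t)|}{1+t^2}\,dt<\infty, \tag{4}$$

*they can be taken nonnegative, with Laplace transform*

$$\mathrm E\,e^{-s\xi(1)}=\exp\left\{\frac1{2\pi}\int_{\mathbb R}\frac{s\log F(t)}{s^2+t^2}\,dt\right\},\qquad s>0. \tag{5}$$

PROOF. We first treat the characteristic functions

$$F(t)=\sum_{k=0}^Np_k(1+t^2)^{-k},\qquad p_0>0,\quad p_k\ge0,\quad\sum_kp_k=1.$$

Choose $y_1,\dots,y_N$ such that $e_k(y)=p_k/p_0$. Then $F(t)=p_0\prod_l\{(1+y_l+t^2)/(1+t^2)\}$. With the notation of Lemma 1, define

$$G(s)=\sqrt{p_0}\,\prod_{l=1}^N\frac{s+\sqrt{1+y_l}}{s+1}=\sqrt{p_0}\,\sum_{k=0}^N\frac{e_k(z)}{(1+s)^k}. \tag{6}$$

By Lemma 1, $G$ is the Laplace transform of a positive measure on $[0,\infty)$, namely a combination of an atom at 0 and of gamma laws. Furthermore, $|G(it)|^2=G(it)G(-it)=F(t)$, so this measure has mass 1 and solves the problem. The rational function $G$ has no zero or pole in $\operatorname{Re}s\ge0$ and tends to $\sqrt{p_0}$ at infinity. Hence $\log|G|$ is bounded and harmonic there, and Poisson's formula gives (5). By scaling, the same conclusions hold when $1+t^2$ is replaced by $1+t^2/n$.

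In the general case, let

$$F_n(t)=\mathrm E\exp\left(-\frac{Tnt^2}{n+t^2}\right)=\sum_{k\ge0}p_{n,k}\left(1+\frac{t^2}n\right)^{-k},\qquad p_{n,k}=\mathrm E\left\{e^{-nT}\frac{(nT)^k}{k!}\right\}.$$

Then $F_n$ decreases to $F$ as $n\to\infty$, and $F_n\ge p_{n,0}>0$. For $n\geq2$, truncate the series so that the omitted weights total at most $p_{n,0}/n$, and normalize it to equal 1 at $t=0$. The resulting function $\tilde F_n$ satisfies

$$\sup_t|\log\tilde F_n(t)-\log F_n(t)|\le-\log(1-1/n).$$

The first part of the proof provides i.i.d. variables $\xi_n,\xi_n'$ whose difference has characteristic function $\tilde F_n$. These differences converge in law. If $\mu_n$ is a median of $\xi_n$, the symmetrization inequality

$$\mathrm P(|\xi_n-\mu_n|\ge x)\le2\,\mathrm P(|\xi_n-\xi_n'|\ge x)$$

shows that $(\xi_n-\mu_n)$ is tight. The characteristic function $\phi$ of any limit point satisfies $|\phi|^2=F$, which proves the first assertion.

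Under (4), the uniform bound above and monotone convergence show that $\mathrm Ee^{-s\xi_n}$ tends to the right-hand side of (5). The exponent in (5) equals $(2\pi)^{-1}\int(1+u^2)^{-1}\log F(su)\,du$. Since $F$ is nonincreasing in $|t|$, this tends to 0 as $s\to0$ by dominated convergence. The continuity theorem for Laplace transforms completes the proof. □

For $\beta\le2$, $\mathcal{EPD}(\alpha,\beta)$ is a Gaussian scale mixture (WEST, 1987). For $\beta<2$, its characteristic function is proportional to a symmetric stable density, so that (PÓLYA, 1923)

$$F(t)\sim c|t|^{-1-\beta},\qquad|t|\to\infty. \tag{7}$$

Condition (4) therefore holds, and (5) describes a nonnegative noise whose differences have this law.

Proposition 1 can also be read as a statement on covariances. Recall that the canonical (Wold) kernel of a covariance $r$ is the real function $g\in L^2(0,\infty)$, unique up to sign, whose Laplace transform is an outer function and which satisfies $r(x)=\int_0^\infty g(u)g(u+|x|)\,du$.

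**COROLLARY 1.** *Let $r(x)=\int_0^\infty e^{-vx^2}\mu(dv)$, where $\mu$ is a finite positive measure. If $r$ is integrable and its Fourier transform $F$ satisfies (4), the canonical kernel of $r$ can be taken nonnegative. This applies in particular to $r(x)=\exp(-|x|^\beta)$ for $0<\beta<2$.*

PROOF. After normalization, $r$ is the density of a Gaussian scale mixture, and $F$ is integrable because $r(0)<\infty$. The law in (5) has a square integrable characteristic function, hence a density $g\in L^2(0,\infty)$, and the density of $\xi(1)-\xi(2)$ is $r$. By (5), the Laplace transform of $g$ satisfies the Poisson–Jensen inequality with equality, so it is outer. □

### 2.2 EPD distribution with exponent greater than one

We now determine all the filters that can be used when $\beta>1$. We normalize the scale by $\alpha^\beta=\beta$, and set $\rho=\beta/(\beta-1)$ and

$$M(z)=\int_{\mathbb R}\exp(zx-|x|^\beta/\beta)\,dx .$$

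This is an even entire function of order $\rho$. Let $\mathcal Z$ be its set of zeros and, for $\lambda>0$, let $\mathcal Z_\lambda=\{z\in\mathcal Z:\lambda z\in\mathcal Z\}$. The next lemma says that $\mathcal Z$ has little in common with its dilates. Asymptotic expansions of the kind used in its proof are classical (BAKHOOM, 1933, SENOUF, 1996). We derive the forms we need from Laplace's method for contour integrals (OLVER, 1974, Chapter 4).

**LEMMA 2.** *Let $\beta>1$ and $\beta\ne2$. Then $\mathcal Z$ is infinite, and all but finitely many zeros are simple. Moreover, for every $\lambda>0$ with $\lambda\ne1$:*

*(i) if $\beta$ is not an even integer, $\mathcal Z_\lambda$ is finite, and each line through 0 contains finitely many zeros;*

*(ii) if $\beta$ is an even integer, $\mathcal Z\subset i\mathbb R$, $\sum_{z\in\mathcal Z}|z|^{-\rho}=\infty$ and $\sum_{z\in\mathcal Z_\lambda}|z|^{-\rho}<\infty$.*

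PROOF. By symmetry, we may assume that $0\le\arg z\le\pi/2$. Put

$$\zeta=z^\rho,\qquad S(u)=u^\beta/\beta-u+1/\rho,\qquad b=\{2\pi/(\beta-1)\}^{1/2}.$$

The substitution $x=z^{\rho-1}u$ turns $zx-x^\beta/\beta$ into $\zeta/\rho-\zeta S(u)$. We have $S(1)=S'(1)=0$ and $S''(1)=\beta-1$.

*(i)* Write $M(z)=M_+(z)+M_+(-z)$, where $M_+$ is the integral over $x>0$. Rotating the path by an angle smaller than $\pi/(2\beta)$ and expanding $\exp(-x^\beta/\beta)$ gives

$$M_+(-z)=z^{-1}-\Gamma(\beta)z^{-1-\beta}+O(|z|^{-1-2\beta}).$$

For any fixed $\delta>0$, the same argument gives, when $\arg\zeta\ge\pi/2+\delta$,

$$M_+(z)=-z^{-1}+\Gamma(\beta)e^{i\pi\beta}z^{-1-\beta}+O(|z|^{-1-2\beta}). \tag{8}$$

In that sector, $M(z)\sim az^{-1-\beta}$ with $a=\Gamma(\beta)(e^{i\pi\beta}-1)\ne0$. When $\arg\zeta\le\pi/2-\delta$, we have

$$M_+(z)=z^{\rho-1}e^{\zeta/\rho}\int_0^\infty e^{-\zeta S(u)}\,du, \tag{9}$$

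and Laplace's method gives $M(z)\sim bz^{\rho/2-1}e^{\zeta/\rho}$. Consequently, $\arg\zeta\to\pi/2$ along the zeros.

To continue (9) across $\arg\zeta=\pi/2$, fix a small $\eta>0$. Replace the path by the segment $L_1=[0,1-e^{-i\eta}/2]$, followed by the half-line $L_2=\{1+se^{-i\eta}:s\ge-1/2\}$. We examine the sign of $\operatorname{Im}S$ on this path. If $u=re^{i\theta}$ with $0<r\le1$ and $0<\theta<\pi/\beta$, then

$$\operatorname{Im}S(u)=r^\beta\sin(\beta\theta)/\beta-r\sin\theta<0 .$$

This covers $L_1\setminus\{0\}$ and the part of $L_2$ where $s<0$. On $L_2$, we also have

$$S(u)=(\beta-1)s^2e^{-2i\eta}\int_0^1(1-\sigma)(1+\sigma se^{-i\eta})^{\beta-2}\,d\sigma .$$

For $s>0$, it follows that $\arg S$ lies between $-2\eta$ and $-\beta\eta$, and $\arg S\to-2\eta$ as $s\to0$ from either side. Hence, for $\arg\zeta$ in a small enough neighbourhood of $\pi/2$,

$$\operatorname{Re}[\zeta\{S(u)-S(0)\}]\ge c|\zeta u|\ \text{ on }L_1,\qquad \operatorname{Re}\{\zeta S(u)\}\ge c|\zeta S(u)|\ \text{ on }L_2 ,$$

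and $S$ vanishes on $L_2$ only at $u=1$.

Expanding $\exp(-\zeta u^\beta/\beta)$ shows that the contribution of $L_1$ is again given by (8). That of $L_2$ is given by Laplace's method at $u=1$. In this sector we thus have $M=U+V$, where $U$ and $V$ are analytic and, uniformly,

$$U(z)\sim az^{-1-\beta},\qquad V(z)\sim bz^{\rho/2-1}e^{\zeta/\rho}.$$

At a zero, $|U|=|V|$, whence

$$\operatorname{Re}z^\rho=-\rho(\beta+\rho/2)\log|z|+O(1). \tag{10}$$

Relation (10) cannot hold for arbitrarily large $z$ on a fixed ray. Nor can it hold for both $z$ and $\lambda z$, since this would give $(\lambda^\rho-1)\log|z|=O(1)$.

By Cauchy's estimates in a smaller sector, $U'/U=O(1/z)$ and $V'/V=z^{\rho-1}+O(1/z)$. At a large zero, $M'=V(V'/V-U'/U)\ne0$, so this zero is simple.

Finally, if $\mathcal Z$ were finite, we would have $M=Pe^Q$ with polynomials $P$ and $Q$. Since $|M(it)|\sim|a|t^{-1-\beta}$, the polynomial $\operatorname{Re}Q(it)$ would be constant. Then $M(it)$ could not tend to 0, a contradiction.

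*(ii)* The inclusion $\mathcal Z\subset i\mathbb R$ is a theorem of PÓLYA (1923). Let $z=it$ with $t>0$, and put $\psi=\pi/\{2(\beta-1)\}$. Shift the line of integration to the horizontal line through $z^{\rho-1}=t^{\rho-1}e^{i\psi}$. Its two halves contribute conjugate values, so $M(it)=2\operatorname{Re}V(it)$, where now

$$V(z)=z^{\rho-1}e^{\zeta/\rho}\int_Le^{-\zeta S(u)}\,du,\qquad L=\{e^{-i\psi}(s+i\sin\psi):s\ge0\}.$$

On the right half of the horizontal line, the modulus of the integrand is proportional to $\exp(-\operatorname{Re}x^\beta/\beta)$. Its critical points, which include the endpoint, satisfy $\operatorname{Re}x^{\beta-1}=0$. At such a point, $\arg x$ is an odd multiple of $\psi$, and $-\operatorname{Re}x^\beta=\operatorname{Im}x\cdot\operatorname{Im}x^{\beta-1}\le\operatorname{Im}x\cdot|x|^{\beta-1}$. The largest $|x|$ occurs for $\arg x=\psi$, where equality holds. The unique maximum is therefore at $u=1$. It is nondegenerate because $\cos\{(\beta-2)\psi\}>0$.

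These properties persist for $z$ in a thin sector around the imaginary axis. There $V$ is analytic, and Laplace's method yields

$$V(z)=bz^{\rho/2-1}e^{\zeta/\rho}\{1+c_1\zeta^{-1}+O(|\zeta|^{-2})\},$$

$$c_1=\frac{5S'''(1)^2}{24S''(1)^3}-\frac{S''''(1)}{8S''(1)^2}=\frac{(\beta-2)(2\beta-1)}{24(\beta-1)}\ne0 .$$

Put $w=t^\rho$, and write a continuous argument of $V(it)$ as $\pi\{\Theta(w)+1/2\}$. Then

$$\Theta(w)=Aw+B+Cw^{-1}+O(w^{-2}),\qquad A=\frac{\sin(\pi\rho/2)}{\pi\rho}>0,\quad C=-\frac{c_1\sin(\pi\rho/2)}\pi\ne0 .$$

By Cauchy's estimates, this expansion can be differentiated. The large zeros are thus simple, and they are given by $\Theta(w)=k$ with $k$ an integer. The $k$th of these values of $w$ is equivalent to $k/A$, so $\sum_{\mathcal Z}|z|^{-\rho}=\infty$.

Let $\Lambda=\lambda^\rho$, and define $\Psi$ by $\Psi(\Theta(w))=\Theta(\Lambda w)$. A large zero of index $k$ lies in $\mathcal Z_\lambda$ if and only if $\Psi(k)$ is an integer. Differentiating twice gives

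$$\Psi''(x)\sim2AC(\Lambda^{-1}-\Lambda)x^{-3}.$$

We conclude with the lattice point argument of JARNÍK (1926). If $k_1<k_2<k_3$ are three large indices at which $\Psi$ is an integer, then

$$(k_2-k_1)\{\Psi(k_3)-\Psi(k_2)\}-(k_3-k_2)\{\Psi(k_2)-\Psi(k_1)\}$$

is an integer. It equals $\frac12\Psi''(x)(k_2-k_1)(k_3-k_2)(k_3-k_1)$ for some $x\in[k_1,k_3]$, so it is nonzero. Hence $(k_3-k_1)^3\ge ck_1^3$. These indices therefore grow at least geometrically, and the sum of their reciprocals is finite. □

**PROPOSITION 2.** *Let $\beta>1$, $\beta\ne2$ and $\alpha>0$, and let $(h_i)$ be a finite or infinite real filter with at least two taps. There exists a white noise for which (1) converges almost surely and $W\sim\mathcal{EPD}(\alpha,\beta)$ if and only if $\beta<2$ and the filter has exactly two taps, which are opposite. In that case, the law of the noise is not symmetric about any point.*

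PROOF. Sufficiency follows from Proposition 1. Conversely, suppose that such a noise exists, with $\alpha^\beta=\beta$, and discard the indices for which $h_i=0$.

Each $h_i\xi(i)$ is an independent summand of $W$, so it has all exponential moments. The noise is nondegenerate, and comparing variances gives $\sum h_i^2<\infty$. Centring the noise changes $W$ by a constant, which is zero because $\mathrm EW=0$. We may thus assume that $m(z)=\mathrm Ee^{z\xi(i)}=1+O(z^2)$ near 0. Then

$$M(z)/M(0)=\prod_im(h_iz), \tag{11}$$

where the product converges absolutely and locally uniformly. Hence $\mathcal Z$ consists of the points $\tau/h_i$ with $m(\tau)=0$, and multiplicities add. In particular, $m$ has a zero.

Suppose first that $\beta$ is not an even integer. For a fixed zero $\tau$, the points $\tau/h_i$ lie on a line through 0. Lemma 2(i) then shows that the filter is finite. As $\mathcal Z$ is infinite, $m$ has infinitely many zeros. For any two taps $h_i$ and $h_l$, each of these zeros gives a point $\tau/|h_i|$ of $\mathcal Z_\lambda$ with $\lambda=|h_i/h_l|$. Therefore $|h_i|=|h_l|$. If $h_i=h_l$ with $i\neq l$, then $M$ would have infinitely many multiple zeros. The taps are thus distinct and of equal modulus, so they are $h$ and $-h$ for some $h$.

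It follows that $M(it)=M(0)|m(iht)|^2\ge0$ for real $t$. Thus $\exp(-|x|^\beta/\beta)$ is positive definite, which is known to require $\beta\le2$. If the centred noise were symmetric, $m$ would be even, and every zero of $M$ would be multiple.

It remains to exclude the even integers $\beta\ge4$. By Jensen's inequality, $m\ge1$ on $\mathbb R$. Hence (11) gives $|m(h_iz)|\le M(\operatorname{Re}z)/M(0)$, and $m$ has order at most $\rho<2$. If $m$ had finitely many zeros, it would equal $P(z)e^{\gamma z}$, with $\gamma$ real and $P$ a nonconstant polynomial. This contradicts its boundedness on $i\mathbb R$.

By Lemma 2(ii), the zeros of $m$ therefore form an infinite sequence $\pm i\tau_k$ with $0<\tau_1<\tau_2<\cdots$, and $\mathcal Z=\{\pm i\tau_k/|h_l|\}_{k,l}$. The moduli $|h_l|$ are distinct, since $M$ has only finitely many multiple zeros. Let $h$ and $h'$ be two taps. The points $i\tau_k/|h|$ lie in $\mathcal Z_{|h/h'|}$, so $\sum_k\tau_k^{-\rho}<\infty$. The points $i\tau_1/|h_l|$ lie in $\mathcal Z_{\tau_2/\tau_1}$, so $\sum_l|h_l|^\rho<\infty$. Multiplying the two sums gives $\sum_{\mathcal Z}|z|^{-\rho}<\infty$, contrary to Lemma 2(ii). □

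The necessity part does not use (H). Since infinite filters are allowed, it also covers the samples and the wavelet coefficients of any linear process with i.i.d. innovations, whenever the resulting filter has at least two taps.

For the Haar transform, we obtain an answer for all exponents.

**COROLLARY 2.** *There exists a white noise whose Haar coefficients at level $j$ are i.i.d. $\mathcal{EPD}(\alpha,\beta)$ if and only if $\beta\le1$, or $\beta=2$, or $j=1$ and $1<\beta<2$.*

PROOF. The filters at level $j$ have disjoint supports, and each has $2^j$ taps equal to $\pm2^{-j/2}$. If $\beta\le1$ or $\beta=2$, the law is symmetric and infinitely divisible, and a rescaled convolution root of order $2^j$ is a solution. Proposition 2 covers the remaining cases. □

One may also wish to prescribe exponential power laws at several levels, with different parameters. The next result holds for all positive exponents.

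**COROLLARY 3.** *Suppose that two finite filters, with $n\ge2$ and $n'\ge2n$ taps, transform the same white noise into variables with laws $\mathcal{EPD}(\alpha,\beta)$ and $\mathcal{EPD}(\alpha',\beta')$. Then the noise is Gaussian.*

PROOF. If either exponent equals 2, this is Cramér's decomposition theorem. Otherwise, Proposition 2 gives $\beta<2$ and $\beta'\le1$. Let $F$ and $\tilde F$ be the characteristic functions of the two variables, and let $\phi$ be that of the noise. Denoting the taps by $h_i$ and $h_l'$, we have

$$\prod_lF(h'_lt)=\prod_{i,l}\phi(h_ih_l't)=\prod_i\tilde F(h_it).$$

By (7), $n'(1+\beta)=n(1+\beta')$. Hence $1+\beta'\ge2(1+\beta)>2$, a contradiction. □

For a wavelet filter of length $\ell\ge2$, the iterated filter at level $j$ has length $(2^j-1)(\ell-1)+1$, which at least doubles from one level to the next. Provided that these filters have no zero entries and are not folded by periodization, a non-Gaussian white noise thus has exponential power coefficients at no more than one level.

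## 3 Examples

### 3.1 Mixture distributions

The proof of Proposition 1 gives a way to synthesize the noise: after approximating $F$, one finds the roots of a polynomial and samples from the gamma mixture (6). For instance, let $F(t)=\frac12\{1+(1+t^2)^{-2}\}$. Then $y=(i,-i)$ and, with $q=(2+2\sqrt2)^{1/2}$,

$$e_1(z)=q-2,\qquad e_2(z)=1+\sqrt2-q .$$

The noise equals 0 with probability $0.707$, is exponential with probability $0.140$, and has the gamma law of shape 2 with probability $0.153$. Proposition 1 applies equally to contaminated Gaussian laws, and to the mixtures used as priors by CHIPMAN *et al.* (1997) and ABRAMOVICH *et al.* (1998). Each of them is exactly the law of the finest Haar coefficients of some white noise.

Positivity of $F$ alone would not suffice. The law with mass $3/5$ at 0 and mass $1/10$ at each of $\pm1$ and $\pm\sqrt2$ has a positive characteristic function. However, a difference set with five elements is necessarily an arithmetic progression, so this law is not that of $\xi(1)-\xi(2)$.

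Proposition 1 also fails for isotropic mixtures in the plane. Consider $F(t)=\frac12(e^{-t\cdot t}+e^{-2t\cdot t})$. On $\mathbb C^2$, this function vanishes with nonzero gradient on the conic $t\cdot t=i\pi$, which is smooth, connected and invariant under $t\mapsto-t$. If $F(t)=\phi(t)\phi(-t)$ for a characteristic function $\phi$, then $\phi$ is entire, and one of the two factors vanishes identically on the conic. By invariance so does the other, and the gradient of $F$ would vanish there.

### 3.2 EPD distribution

The image example of ANTONIADIS, LEPORINI and PESQUET (2002) uses eight tap symlets and fitted exponents between 1.495 and 1.91. By Proposition 2, no white noise has exactly these coefficient distributions, at any of the levels considered. The same is true for the separable Haar transform of an image, whose finest filters have four taps. The fits are thus necessarily approximations, although they may be very accurate ones. For a one-dimensional signal, on the other hand, the model with i.i.d. $\mathcal{EPD}(\alpha,1.5)$ coefficients is exact at the finest Haar level for a suitable white noise, which can be taken nonnegative.

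When $\beta\le1$, the characteristic function is not entire, and the argument of Section 2.2 does not apply. Corollaries 2 and 3 cover this range, but we have not determined which filters other than those of Haar can produce such a law at a single level.

## References

ABRAMOVICH, F., T. SAPATINAS and B. W. SILVERMAN (1998), Wavelet thresholding via a Bayesian approach, *Journal of the Royal Statistical Society Series B* **60**, 725–749.

AMINI, A. and M. UNSER (2014), Sparsity and infinite divisibility, *IEEE Transactions on Information Theory* **60**, 2346–2358.

ANTONIADIS, A., D. LEPORINI and J.-C. PESQUET (2002), Wavelet thresholding for some classes of non-Gaussian noise, *Statistica Neerlandica* **56**, 434–453.

AVERKAMP, R. and C. HOUDRÉ (2003), Wavelet thresholding for non-necessarily Gaussian noise: idealism, *Annals of Statistics* **31**, 110–151.

AVERKAMP, R. and C. HOUDRÉ (2005), Wavelet thresholding for nonnecessarily Gaussian noise: functionality, *Annals of Statistics* **33**, 2164–2193.

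BAKHOOM, N. G. (1933), Asymptotic expansions of the function $F_k(x)=\int_0^\infty e^{-u^k+xu}du$, *Proceedings of the London Mathematical Society* (2) **35**, 83–100.

CHIPMAN, H. A., E. D. KOLACZYK and R. E. McCULLOCH (1997), Adaptive Bayesian wavelet shrinkage, *Journal of the American Statistical Association* **92**, 1413–1421.

DYTSO, A., R. BUSTIN, H. V. POOR and S. SHAMAI (2018), Analytical properties of generalized Gaussian distributions, *Journal of Statistical Distributions and Applications* **5**, article 6.

GRIFFIN, S. T., A. MELLIT, M. ROMERO, K. WEIGL and J. J. WEN (2025), On Macdonald expansions of $q$-chromatic symmetric functions and the Stanley–Stembridge conjecture, arXiv:2504.06936.

HIKITA, T. (2024), A proof of the Stanley–Stembridge conjecture, arXiv:2410.12758.

JARNÍK, V. (1926), Über die Gitterpunkte auf konvexen Kurven, *Mathematische Zeitschrift* **24**, 500–518.

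LEPORINI, D. and J.-C. PESQUET (1999), High-order wavelet packets and cumulant field analysis, *IEEE Transactions on Information Theory* **45**, 863–877.

MALLAT, S. (1989), A theory for multiresolution signal decomposition: the wavelet representation, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **11**, 674–693.

OLVER, F. W. J. (1974), *Asymptotics and special functions*, Academic Press, New York.

PÓLYA, G. (1923), On the zeros of an integral function represented by Fourier's integral, *Messenger of Mathematics* **52**, 185–188.

SENOUF, D. (1996), Asymptotic and numerical approximations of the zeros of Fourier integrals, *SIAM Journal on Mathematical Analysis* **27**, 1102–1128.

STANLEY, R. P. (1995), A symmetric function generalization of the chromatic polynomial of a graph, *Advances in Mathematics* **111**, 166–194.

STANLEY, R. P. (1998), Graph colorings and related symmetric functions: ideas and applications, *Discrete Mathematics* **193**, 267–286.

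STANLEY, R. P. and J. R. STEMBRIDGE (1993), On immanants of Jacobi–Trudi matrices and permutations with restricted position, *Journal of Combinatorial Theory Series A* **62**, 261–279.

WEST, M. (1987), On scale mixtures of normal distributions, *Biometrika* **74**, 646–648.
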